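# Stale Gradients Keep Time: The Runtime of K-async SGD under General Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-async SGD, a parameter server updates as soon as $K$ of its $P$ workers have reported, and the other workers keep computing. Beyond exponential service times, its runtime has been studied through bounds, approximations and simulation. We ask how long an iteration takes for a general service time $X$, and whether iterations settle into a regular beat. We first prove two-sided bounds on the long-run runtime for every $P$, every $K$ and every distribution with finite mean. In large systems they meet at the solution $\tau$ of $K\,\mathbb E\lceil X/\tau\rceil=P$, whenever that solution is unique. For continuous distributions supported on an interval, we then show that the staleness within a single update has the limiting law of $\lceil X/\tau\rceil-1$. The duration of an iteration, however, need not converge to $\tau$. When service times vary little, it stays random as $P\to\infty$, and we identify its limit as a shifted Beta law.

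## 1 Introduction

The wallclock speed of distributed SGD depends on the progress made in an iteration and on the time that the iteration takes. Dutta, Wang and Joshi [1] compare four aggregation rules from this point of view. An iteration of $K$-sync SGD, which cancels the stragglers, takes expected time $\mathbb E[X_{K:P}]$, the mean of an order statistic. An iteration of $K$-batch-async SGD, in which no worker waits, takes $K\mathbb E[X]/P$ on average.

$K$-async SGD has no such simple description. Fast workers wait for the next update, while slow workers carry unfinished jobs across updates. Each iteration therefore depends on all the earlier ones. The authors of [1] regard its runtime as analytically intractable outside the exponential case, and they give upper bounds for two classes of distributions.

We study the sequence of update times itself. **Does a server that counts to $K$ behave like a server that updates on a timer?** We find that it does in its average runtime and its staleness, and we identify the period. It need not do so in the timing of individual updates, and this exception occurs when the workers are most predictable.

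### 1.1 Related Works

**Runtime of $K$-async SGD:** The algorithm was suggested in [2]. For new-longer-than-used distributions, [1, Lemma 3] bounds its runtime by $\mathbb E[X_{K:P}]$. For $X\sim\Delta+\mathrm{Exp}(\mu)$ and $P=nK$, [1, Lemma 4] gives the bound $(\Delta+\mu^{-1}\sum_{i\le P}1/i)/n$. Severinson et al. [3] estimate the latency of a similar protocol by simulation. Yu, Chen and Poor [4] show that the mean staleness depends only on $P$ and $K$, and treat non-exponential times through a Poisson approximation of the gradient arrivals. To our knowledge, the limiting runtime and staleness law have not been determined when $K$ is proportional to $P$.

**Queueing Models and Timers:** Closed networks with exponential times have been used for fully asynchronous learning [5] and for batching with a fixed batch size [6]. Some protocols update on a timer by design [7]. Replacing a capacity constraint by an equivalent timer is also the idea behind the characteristic-time approximation for caches [8].

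**Probabilistic Tools:** We use monotonicity and subadditivity in the standard way [9, 10]. Lemma 2 is a nonlinear relative of the Choquet–Deny theorem [11]. The limit process in Appendix C is a Brownian closed queueing network [12], and its stationary law is the hard-rod gas of Tonks [13]. Our treatment of it borrows perturbed reflection problems from [14] and last-passage formulas from [15].

### 1.2 Main Contributions

- **Runtime Bounds for Every Distribution.** Theorem 1 bounds the long-run runtime on both sides using one sum of independent binomials. It determines the runtime within a factor of two at every system size, and exactly in the large-system limit.
- **Sharp Comparisons.** We obtain the exact condition under which $K$-async is asymptotically faster than $K$-sync. For Pareto times of shape $\rho$, it reads $K/P<1/\zeta(\rho)$. We also locate the point at which [1, Lemma 4] stops being tight.
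- **The Staleness Distribution.** Theorem 2 gives the limiting staleness histogram of each update.
- **Regular and Irregular Beats.** Theorem 3 shows that the behaviour of a single iteration depends on how many multiples of $\tau$ lie in the support of $X$.

Section 2 sets up the model. Sections 3 and 4 treat the average runtime and single iterations, and Section 5 discusses the choice of $K$. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System Model

A *job* is the computation of one mini-batch gradient. As in [1], job durations are i.i.d. copies of $X$. We assume $X>0$ and $\mathbb E[X]<\infty$.

All $P$ workers start at time $t_0=0$, and their jobs form *cohort* $0$. Update $j$ takes place at the first time $t_j$ at which $K$ unused gradients are available. The $K$ workers whose gradients are used then start new jobs, which form cohort $j$. If several jobs finish together, any surplus gradients wait for a later update.

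| Symbol | Meaning |
|---|---|
| $B=P-K$ | number of jobs carried past an update |
| $\alpha=K/P$, $\ \beta=B/K$ | synchronicity and carry-over ratio |
| $G(u)=\Pr(X>u)$ | tail of the service time |
| $X_{i,l}$ | duration of job $l$ in cohort $i$ |
| $T_j=t_j-t_{j-1}$ | runtime of iteration $j$ |
| $S_{j,n}=t_j-t_{j-n}$ | runtime of the last $n$ iterations |

An update is possible exactly when at most $B$ jobs are running. Hence
$$t_j=\min\{t\ge t_{j-1}:A_j(t)\le B\},\qquad A_j(t)=\#\{(i,l):i<j,\ t_i+X_{i,l}>t\}.\tag{1}$$

### 2.2 Performance Metrics and Goal

**Definition 1 (Long-run runtime).** The long-run runtime per iteration is $\bar T=\lim_{J\to\infty}\mathbb E[t_J]/J$.

**Definition 2 (Staleness).** A gradient from cohort $i$ that is used in update $j$ has staleness $j-1-i$.

**Definition 3 (Period).** Let $H(s)=\sum_{n\ge1}G(ns)=\mathbb E\lceil X/s\rceil-1$. For $K<P$, the period is
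$$\tau=\min\{s>0:H(s)\le\beta\}=\min\{s>0:K\,\mathbb E\lceil X/s\rceil\le P\}.$$

The minimum exists because $H$ is nonincreasing and right-continuous, with $H(0+)=\infty$ and $H(\infty)=0$. If updates came every $s$ seconds, a job would occupy its worker for $\lceil X/s\rceil$ iterations. So $\tau$ is the fastest beat that $P$ workers can sustain on average.

**Goal:** We want to determine $\bar T$, the staleness law and the law of $T_j$, and to compare them with those of a timer of period $\tau$.

## 3 Runtime Analysis: The Long-Run Average

Between $B+1$ and $P$ workers are busy at all times, so $K\mathbb E[X]/P\le\bar T\le K\mathbb E[X]/(B+1)$. This settles the case $K=o(P)$, but leaves a gap when $K$ is proportional to $P$.

### 3.1 Main Results

**Theorem 1.** *For $s>0$, let $N_s=\sum_{n\ge1}\mathrm{Bin}(K,G(ns))$, with independent summands. For all $1\le K\le P$ and all $s>0$,*
$$s\,\Pr(N_s>P-K)\ \le\ \bar T\ \le\ \frac{s}{\Pr(N_s\le P-K)}.$$

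In particular, $s^*/2\le\bar T\le2s^*$, where $s^*=\inf\{s:\Pr(N_s>B)\le1/2\}$. The proof uses the following lemma, in which $\Psi_j(t_0,\dots,t_{j-1})$ denotes the minimum in (1).

**Lemma 1 (Comparison).** *If $u_0=0$ and $u_j\ge\Psi_j(u_0,\dots,u_{j-1})$ for all $j$, then $u_j\ge t_j$ for all $j$. The same holds with both inequalities reversed. Moreover, $t_J/J$ converges almost surely and in $L^1$ to a constant, which is unchanged if cohort $0$ has only $K$ jobs.*

*Proof.* The map $\Psi_j$ is nondecreasing in each argument, and it cannot increase when jobs are deleted. The comparisons follow by induction.

Delete $B$ jobs from cohort $0$. Let $M$ be their longest duration and $e_j$ the new update times. By induction, $e_j\le t_j\le e_j+M$. Deleting all cohorts before $i$ gives $e_{i+n}\ge e_i+e_n'$, where $e_n'$ is $e_n$ computed from cohorts $i,i+1,\dots$. Also $0\le e_n\le\sum_{i<n}\max_lX_{i,l}$. Kingman's subadditive ergodic theorem [9], applied to $-e_n$, completes the proof. ∎

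*Proof of Theorem 1.* By Lemma 1, we may give every cohort $K$ jobs.

*Lower bound.* Consider a server that never waits longer than $s$:
$$u_0=0,\qquad u_j=\min\{u_{j-1}+s,\ \Psi_j(u_0,\dots,u_{j-1})\}.$$
By Lemma 1, $u_j\le t_j$. For $i<j$ we have $u_{j-1}+s\le u_i+(j-i)s$. So every job with $X_{i,l}>(j-i)s$ is still running at time $u_{j-1}+s$. If there are more than $B$ such jobs, then $u_j-u_{j-1}=s$.

The number of these jobs has the law of the first $j$ summands of $N_s$. Therefore $\liminf_j\mathbb E[u_j-u_{j-1}]\ge s\Pr(N_s>B)$, which gives the lower bound.

*Upper bound.* Assume $p=\Pr(N_s\le B)>0$. Attach an independent batch $Y_k$ of $K$ job durations to each tick $ks$, $k\in\mathbb Z$. Consider a server that acts only at ticks $k\ge0$. It launches $Y_k$ if at most $B$ of its earlier jobs are running, and otherwise skips the tick. Tick $k$ is certainly used if
$$\#\{(i,l):-\infty<i<k,\ Y_{i,l}>(k-i)s\}\le B.$$
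These counts form a stationary ergodic sequence with marginal law $N_s$. Hence the used ticks $0=\kappa_0<\kappa_1<\cdots$ satisfy $\limsup_j\kappa_j/j\le1/p$ almost surely.

Whether tick $k$ is used depends only on earlier batches. So the batches $Y_{\kappa_j}$ are i.i.d. and may serve as the cohorts in (1). The times $u_j=s\kappa_j$ satisfy $u_j\ge\Psi_j(u_0,\dots,u_{j-1})$. Lemma 1 gives $t_j\le s\kappa_j$, and so $\bar T\le s/p$. ∎

**Corollary 1 (Large systems).** *Let $\delta(s)=\exp\big(-K(\sqrt{H(s)}-\sqrt\beta)^2\big)$. Then*
$$\bar T\ge s(1-\delta(s))\ \text{ if }H(s)>\beta,\qquad \bar T\le\frac{s}{1-\delta(s)}\ \text{ if }H(s)<\beta.$$
*Fix $\alpha\in(0,1)$ and suppose that $H(s)<\beta$ for all $s>\tau$. Then $\bar T\to\tau$ as $P\to\infty$ with $K/P\to\alpha$. If $K/P=\alpha$ and $H'(\tau)<0$, the error is $O(\sqrt{\log P/P})$.*

*Proof.* The variable $N_s$ is a sum of independent Bernoulli variables with mean $\lambda=KH(s)$. By the Chernoff bound, the relevant tail has probability at most
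$$\exp\big(-B\log(B/\lambda)+B-\lambda\big)\le\exp\big(-(\sqrt B-\sqrt\lambda)^2\big)=\delta(s).$$
Apply Theorem 1 on either side of $\tau$. For the rate, take $s=\tau\pm C\sqrt{\log K/K}$ with $C$ large. ∎

A monotone function is flat at only countably many levels. So the hypothesis of Corollary 1 holds for all but countably many $\alpha$, whatever the distribution.

**Remark 1.** The hypothesis cannot be dropped. Suppose that $X\in[a,b]$ and $b/n<a/(n-1)$ for an integer $n\ge2$. Theorem 1 gives $\bar T\le b/n$ when $P=nK$, and $\bar T\ge a/(n-1)$ when $P=nK-1$. Losing one worker then costs a constant factor, however large the system is.

### 3.2 Consequences for Special Distributions

**Corollary 2 ($K$-async versus $K$-sync).** *Let $X$ be continuous with support $[a,\infty)$, let $q$ be its $\alpha$-quantile, and let $K/P\to\alpha\in(0,1)$. The limiting runtime of $K$-async is smaller than that of $K$-sync if and only if $\alpha\,\mathbb E\lceil X/q\rceil<1$. For the Pareto law $G(u)=\min(1,u^{-\rho})$ with $\rho>1$, this condition is $\alpha<1/\zeta(\rho)$.*

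*Proof.* We have $X_{K:P}\to q$ in probability, and $X_{K:P}\le\sum_{i\le P}X_i/(B+1)$ is uniformly integrable. Thus $\mathbb E[X_{K:P}]\to q$. Here $H$ is continuous and strictly decreasing, so $\tau<q$ if and only if $H(q)<\beta$. In the Pareto case, $H(q)=\zeta(\rho)(1-\alpha)$. ∎

**Corollary 3 (Shifted exponential).** *Let $X\sim\Delta+\mathrm{Exp}(\mu)$.*

*(i) For fixed $\Delta,\mu$ and $K/P\to\alpha\in[1/2,1)$,*
$$\bar T\to\frac1\mu\log\Big(1+\frac{\alpha}{1-\alpha}e^{\mu\Delta}\Big).$$

*(ii) Let $P=nK$ with $n\ge2$ fixed. If $K\to\infty$, $\mu\Delta\to\infty$ and $(\log K)/(\mu\Delta)\to\lambda<\infty$, then*
$$\frac{\bar T}{\Delta}\to\min\Big\{\frac{1+\lambda}{n},\ \frac1{n-1}\Big\}.$$

*Proof.* For (i), note that $H(s)=e^{\mu\Delta}/(e^{\mu s}-1)$ when $s\ge\Delta$, and solve $H(s)=\beta$.

For (ii), rescale so that $\Delta=1$, and recall that $B=(n-1)K$.

- If $s$ is below the stated minimum, the first $n-1$ summands of $N_s$ equal $K$, and the mean of the next one diverges. So $\Pr(N_s>B)\to1$.
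- If $s>(1+\lambda)/n$, the summands from the $n$-th onward have total mean tending to zero. So $\Pr(N_s\le B)\to1$.
- If $s>1/(n-1)$, then $H(s)\le n-2+o(1)$ while $\beta=n-1$. So again $\Pr(N_s\le B)\to1$.

Theorem 1 gives the claim. ∎

In regime (ii), the bound of [1, Lemma 4] is therefore asymptotically exact until $\log P$ reaches $\mu\Delta/(n-1)$. Beyond that point the bound keeps growing, while the runtime saturates.

## 4 Single-Iteration Analysis: Staleness and Beat

### 4.1 Modeling Assumptions

In this section and the appendices we assume the following.

1. $G$ is continuous, and the support of $X$ is an interval with endpoints $0\le a<b\le\infty$.
2. $\alpha\in(0,1)$ is a fixed rational number, and $P\to\infty$ with $K=\alpha P$.

Then $H$ is continuous and $H(\tau)=\beta$. Define
$$I=\{n\ge1:a<n\tau\le b\},\qquad d=\min I.$$
The set $I$ is nonempty, since otherwise $H$ would be constant just to the left of $\tau$.

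We call $\alpha$ *resonant* if $d\tau=b$. In that case $P=dK$ and $N_\tau\le B$ surely, so $\bar T\le\tau$. Otherwise $H(s)<\beta$ for all $s>\tau$. In both cases, Section 3 gives $\bar T\to\tau$.

### 4.2 Main Theoretical Results

**Theorem 2 (Staleness).** *Let $j=j(P)\to\infty$ at any rate. For each $k\ge0$, the fraction of the gradients in update $j$ that have staleness $k$ converges in probability to*
$$\Pr\big(k\tau<X\le(k+1)\tau\big).$$

This is the staleness that a timer of period $\tau$ would produce. The update times can nevertheless be far from those of a timer.

**Theorem 3 (Runtime of one iteration).**

*(i) If $|I|\ge2$ or $I=\{1\}$, then $T_j\to\tau$ in probability whenever $j=j(P)\to\infty$.*

*(ii) Suppose that $I=\{d\}$ with $d\ge2$, and put $g=\max\{d\tau-a,\ b-d\tau\}\le\tau$. Assume that $X$ has a density bounded above and away from zero on $[a,b]$, and that $d\tau\ne(a+b)/2$. If $j/P^2\to\infty$, then*
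$$(T_{j+1},\dots,T_{j+d})\ \Rightarrow\ (g,\dots,g)+d(\tau-g)\,(D_1,\dots,D_d),$$
*where $D$ is uniform on the probability simplex. In particular,*
$$T_j\ \Rightarrow\ g+d(\tau-g)\,\mathrm{Beta}(1,d-1).$$

Theorems 2 and 3(i) are proved in Appendices A and B, and Theorem 3(ii) in Appendix C.

In case (ii), the updates split into $d$ interleaved clocks, each of period $d\tau$. Their phases perform independent random walks until two of them come within distance $g$, at which point one pushes the other. In the long run, the phases are arranged like $d$ rods of length $g$ placed at random on a circle.

**Remark 2.** If $P=2K$ and $b<2a$, then $\tau=b/2$ and the limit law of $T_j$ is uniform on $[b-a,a]$, for every density allowed in (ii). For example, let every job take between $1$ and $1.2$ seconds. Iteration times are then asymptotically uniform between $0.2$ and $1$ second. Under $K$-sync they would converge to a constant.

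## 5 Insights on the Error-Runtime Trade-off

The table gives the limiting runtime per iteration at $K=P/2$. All entries are computed from the formulas above.

| Service time | $K$-sync | $K$-async | $K$-batch-async |
|---|---|---|---|
| $\mathrm{Exp}(1)$ | $0.693$ | $\log2=0.693$ | $0.5$ |
| $1+\mathrm{Exp}(1)$ | $1.693$ | $\log(1+e)=1.313$ | $1$ |
| Pareto, $\rho=2$ | $1.414$ | $\pi/\sqrt6=1.283$ | $1$ |
| Uniform on $[1,1.2]$ | $1.1$ | $0.6$ | $0.55$ |

**Cancelling stragglers can save time.** For the Pareto law with $\rho=2$, which is simulated in [1], the threshold in Corollary 2 is $6/\pi^2\approx0.61$. Above it, $K$-sync has shorter iterations as well as no staleness.

**Waiting for more workers can improve both throughput and staleness.** Take $\Delta=1$ and $\mu=10$ in Corollary 3(i). Raising $\alpha$ from $0.6$ to $0.9$ raises $\tau$ from $1.04$ to $1.22$. The number of gradients per second, $K/\tau$, increases by $28\%$, while the mean staleness $\beta$ falls from $2/3$ to $1/9$. A runtime model proportional to $K$, such as the one behind the $K$-async AdaSync rule in [1], cannot show this effect.

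## 6 Concluding Remarks

One scalar equation determines the average runtime and the staleness of $K$-async SGD in large systems. Whether individual iterations are regular depends on the multiples of its solution that lie in the support of the service time.

We have not determined the limit law in Theorem 3(ii) at the borderline $d\tau=(a+b)/2$, where neighbouring clocks push each other in both directions. Theorems 1 and 2 do cover that case. Workers with different service distributions also remain open, because the comparison in Lemma 1 does not apply to them.

## A Rigidity of the Limiting Dynamics

A *profile* is a nondecreasing sequence $(t_j)_{j\in\mathbb Z}$, taken up to an additive constant, such that
$$\sum_{n\ge1}G(S_{j,n})=\beta\qquad\text{for all }j.\tag{2}$$
In the resonant case we also require $S_{j,d}\le b$ for all $j$.

An index $j$ is *locked* if $G(S_{j,n})=G(n\tau)$ for all $n\ge1$. This implies $S_{j,d}=d\tau$. A profile is locked if all its indices are, and $t_j=j\tau$ is an example. Since $H(\tau)=\beta$, an index is locked as soon as $G(S_{j,n})\le G(n\tau)$ for all $n$, or $G(S_{j,n})\ge G(n\tau)$ for all $n$.

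**Lemma 2 (Rigidity).** *Every profile is locked. If $|I|\ge2$ or $I=\{1\}$, then $T_j=\tau$ for all $j$. If $I=\{d\}$ with $d\ge2$, then $S_{j,d}=d\tau$ and $T_j\ge g$ for all $j$.*

*Proof.* **Step 1: Compactness.** Choose $h>0$ and an integer $\nu$ with $\nu G(h)>\beta$. By (2), $S_{j,\nu}>h$, so
$$S_{j,n}\ge T_j+h\lfloor(n-1)/\nu\rfloor.$$
Since $\mathbb E[X]<\infty$, the series in (2) converges uniformly over profiles. The same bound shows that the $T_j$ are uniformly bounded. Hence the profiles form a compact, shift-invariant set under coordinatewise convergence of $(T_j)$.

**Step 2: The case $b=\infty$.** Let $M$ be the maximum of $T_0$ over all profiles, and take a profile that attains it. Then $S_{0,n}-S_{-1,n}=M-T_{-n}\ge0$ for every $n$. Comparing (2) at $0$ and $-1$ gives $G(S_{0,n})=G(S_{-1,n})$ for every $n$.

For large $n$ both arguments exceed $a$, so $T_{-n}=M$. At a sufficiently negative index, (2) then reads $H(M)=\beta$, and so $M=\tau$. The same argument applies to the minimum of $T_0$. This proves the lemma when $b=\infty$.

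From now on $b<\infty$. Fix $n_0$ such that $S_{j,n_0}\ge b$ in every profile. In particular $n_0\ge d$.

**Step 3: A maximum principle.** Let $t$ be a profile, $t^*$ a locked profile, and $y=t-t^*$. We claim that
$$\min_{1\le n\le n_0}y_{j-n}\le y_j\le\max_{1\le n\le n_0}y_{j-n}.\tag{3}$$
If the left inequality fails, then $S_{j,n}<S^*_{j,n}$ for all $n\le n_0$. So $G(S_{j,n})\ge G(S^*_{j,n})$ for all $n$, strictly at $n=d$, which contradicts (2). If the right inequality fails, the symmetric argument applies when $d\tau<b$. When $d\tau=b$, we get $S_{j,d}>b$, which is excluded.

Fix a profile $t$, and let $\Omega$ be the set of limits of its shifts along indices tending to $-\infty$. This set is nonempty, closed and shift-invariant.

*It suffices to find a locked profile in $\Omega$.* Indeed, for every $\varepsilon>0$, the profile $t$ is then within $\varepsilon$ of some locked profile on a window of $n_0$ indices arbitrarily far in the past. By (3), it stays within $\varepsilon$ afterwards. Letting $\varepsilon\to0$ and using the uniform continuity of $G$ shows that $t$ is locked.

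**Step 4: Finding locked indices.** Let $y_j=t_j-j\tau$. By (3) and Step 1, $y$ is bounded, and its minimum over a sliding window of length $n_0$ is nondecreasing. So its infimum is approached along indices tending to $-\infty$. Therefore $\Omega$ contains a profile whose $y$ attains its global minimum at $0$.

At any minimizing index $j$, we have $S_{j,n}\le n\tau$ for all $n$. So $j$ is locked, and $S_{j,n}=n\tau$ for $n\in I$. Thus $j-n$ is also a minimizing index for each $n\in I$.

Suppose that $|I|\ge2$. Then $d,d+1\in I$, so all sufficiently negative indices are minimizing. Taking a limit of shifts gives a locked profile in $\Omega$. In any locked profile, $S_{j,d}=d\tau$ and $S_{j,d+1}\ge(d+1)\tau$. So every $T_j\ge\tau$, and hence every $T_j=\tau$.

Suppose instead that $I=\{d\}$. The same argument gives a profile in $\Omega$ in which all indices $j\equiv0\pmod d$ are locked. This finishes the proof if $d=1$.

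**Step 5: Propagation when $I=\{d\}$ and $d\ge2$.** Put $x=d\tau$. An index $j$ is locked exactly when
$$S_{j,d-1}\le a,\qquad S_{j,d}=x,\qquad S_{j,d+1}\ge b.$$
At a locked index, therefore,
$$T_{j-d+1}\ge x-a,\qquad T_{j-d}\ge b-x.\tag{4}$$
Take a profile in $\Omega$ in which the residue class $r$ modulo $d$ is locked.

Suppose first that $x-a\ge b-x$, and let $i\equiv r+1$. By (4), $T_{i-d}\ge b-x$. If $S_{i,d}\ge x$, then $S_{i,d+1}\ge b$, so $G(S_{i,n})\le G(n\tau)$ for all $n$ and $i$ is locked. Hence $S_{i,d}\le x$ throughout this class, with equality only at locked indices.

Now $T_i-T_{i-d}=S_{i,d}-S_{i-1,d}=S_{i,d}-x$, and $T$ is bounded. So $S_{i,d}\to x$ as $i\to-\infty$ within the class. Pass to a limit of shifts by multiples of $d$ tending to $-\infty$. Classes that were locked remain locked. Class $r+1$ now has $S_{i,d}=x$, so it is locked too.

Suppose next that $x-a<b-x$, and let $i\equiv r-1$. By (4), $T_{i-d+1}\ge x-a$. If $S_{i,d}\le x$, then $S_{i,d-1}\le a$, so $G(S_{i,n})\ge G(n\tau)$ for all $n$ and $i$ is locked. Hence $S_{i,d}\ge x$, with equality only at locked indices. Since $T_{i+1}-T_{i+1-d}=x-S_{i,d}$, the same limiting argument locks class $r-1$.

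After $d-1$ repetitions we have a locked profile in $\Omega$. So every profile is locked, and (4) gives $T_j\ge g$. ∎

## B Proofs of Theorem 2 and Theorem 3(i)

Let $G_i(u)=K^{-1}\#\{l:X_{i,l}>u\}$. Finishing times are almost surely distinct, so $A_j(t_j)=B$. Equivalently,
$$\sum_{n=1}^{j}G_{j-n}(S_{j,n})=\beta.\tag{5}$$

In the resonant case we also have $S_{j,d}\le b$ for $j\ge d$. To see this, put $u=t_{j-d}+b$. All cohorts up to $j-d$ have finished by time $u$, so $A_i(u)\le(d-1)K=B$ for $j-d<i\le j$. Induction on $i$ gives $t_j\le u$.

**Old cohorts contribute little.** Take $h$ and $\nu$ from Step 1 of Appendix A. Call a block of cohorts $i,\dots,i+\nu-1$ *slow* if more than $B$ of its jobs last longer than $h$. A slow block forces $t_{i+\nu}>t_i+h$. For large $K$, each block is slow with probability at least $1/2$.

Cohorts $j-n+1,\dots,j-1$ contain $\lfloor(n-1)/\nu\rfloor$ disjoint blocks, which are independent of each other and of cohort $j-n$. Therefore
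$$\mathbb E[G_{j-n}(S_{j,n})]\le c_n:=\alpha^{-1}\,\mathbb E[G(hZ_n)],\qquad Z_n\sim\mathrm{Bin}\big(\lfloor(n-1)/\nu\rfloor,\tfrac12\big).$$
The factor $\alpha^{-1}$ covers cohort $0$. A fair Bernoulli counting process spends two steps on average at each level, so $\sum_nc_n=2\nu\alpha^{-1}(1+H(h))<\infty$.

**Tightness.** If $T_j>M$, then $S_{j,n}>M$ for every $n$. By (5) and Markov's inequality, for every $r$,
$$\beta\Pr(T_j>M)\le r\alpha^{-1}G(M)+\sum_{n>r}c_n.$$
So the $T_j$ are tight, uniformly over $j$ and large $K$.

**Identification of the limit.** Let $j=j(P)\to\infty$, and take a subsequence along which $(T_{j+i})_{i\in\mathbb Z}$ converges in law. (Set $T_k=0$ for $k\le0$.) For fixed $i$ and $r$, the variable
$$\beta-\sum_{n\le r}G_{j+i-n}(S_{j+i,n})$$
is nonnegative and has mean at most $\sum_{n>r}c_n$. By the Glivenko–Cantelli theorem and the continuity of $G$, the same holds in the limit with $G$ in place of the empirical tails. Letting $r\to\infty$ shows that the limit is almost surely a profile.

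Lemma 2 now gives Theorem 3(i). It also gives $G(S_{j+i,n})\to G(n\tau)$ in probability, for all fixed $i$ and $n$. The fraction of gradients in update $j$ that have staleness $k$ is
$$G_{j-k-1}(S_{j-1,k})-G_{j-k-1}(S_{j,k+1}).$$
This converges to $G(k\tau)-G((k+1)\tau)$, which proves Theorem 2. ∎

## C Proof of Theorem 3(ii)

### C.1 A Ring of Reflected Walks

Fix $d\ge2$ and $\ell>0$, and let $\Sigma=\{z\in[0,\infty)^d:\sum_kz_k=\ell\}$. In this subsection, indices are taken modulo $d$.

A triple $(w,W,L)$ of càdlàg paths $[0,1]\to\mathbb R^d$ with $W(0)=L(0)=0$ is an *$\varepsilon$-ring* if the following hold for every $k$:

- $|w_k-w_k(0)-(W_k-W_{k-1})-(L_k-L_{k-1})|\le\varepsilon$ on $[0,1]$;
- $w_k\ge-\varepsilon$;
- $L_k$ is nondecreasing and $\int\mathbf 1\{w_k>\varepsilon\}\,dL_k=0$.

**Lemma 3.** *There is a Markov kernel $\Pi$ on $\Sigma$ with the following properties.*

*(a) Let $(w^n,W^n,L^n)$ be $\varepsilon_n$-rings with probability tending to one, where $\varepsilon_n\to0$. Suppose that $(w^n(0),W^n)\Rightarrow(z,W)$, where $z\in\Sigma$ has law $\pi$ and $W$ is an independent standard Brownian motion. Then $w^n(1)\Rightarrow\pi\Pi$.*

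*(b) As $r\to\infty$, $\pi\Pi^r$ converges in total variation to the uniform law on $\Sigma$, uniformly in $\pi$.*

*Proof.* **The solution map.** For $z\in\Sigma$ and continuous $W$ with $W(0)=0$, define
$$(\Lambda L)_k(u)=\sup_{v\le u}\big[L_{k-1}(v)+W_{k-1}(v)-W_k(v)-z_k\big],\qquad\Gamma L=\max(0,\Lambda L).$$
The map $\Gamma$ is nonexpansive in the supremum norm. Since $\Lambda$ commutes with maxima, $\Gamma^rL=\max(\Gamma^r0,\Lambda^rL)$ for $L\ge0$.

Expanding $(\Lambda^rL)_k(u)$ gives a supremum over $v_r\le\dots\le v_1\le u$ of
$$L_{k-r}(v_r)+W_{k-r}(v_r)-W_k(v_1)+\sum_{i=1}^{r-1}\big[W_{k-i}(v_i)-W_{k-i}(v_{i+1})\big]-\sum_{i=0}^{r-1}z_{k-i}.$$
By uniform continuity, $|W_k(v)-W_k(v')|\le\ell/(2d)+C|v-v'|$ for some $C$. The same $C$ can be chosen for a whole neighbourhood of $W$. So if $r$ is a large multiple of $d$, every nondecreasing $L$ satisfies
$$\Lambda^rL\le L+2\|W\|_\infty+C-\frac{r\ell}{2d}\le L-1.\tag{6}$$

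Taking $L=0$ shows that $L^*:=\Gamma^r0=\Gamma^{r-1}0$ is a fixed point of $\Gamma$. It depends continuously on $(z,W)$, because $r$ can be chosen locally uniformly. Thus
$$\Phi(z,W)_k=z_k+(W_k-W_{k-1}+L^*_k-L^*_{k-1})(1)$$
defines a continuous map into $\Sigma$. Let $\Pi(z,\cdot)$ be the law of $\Phi(z,W)$ for Brownian $W$.

**Proof of (a).** By Skorokhod representation, it suffices to treat deterministic rings with $w^n(0)\to z$ and $W^n\to W$ uniformly.

Put $\psi=L^n_{k-1}+W^n_{k-1}-W^n_k-w^n_k(0)$. The ring conditions give $L^n_k\ge\psi-2\varepsilon_n$ everywhere, and $L^n_k\le\psi+2\varepsilon_n$ almost everywhere with respect to $dL^n_k$. Hence $L^n_k(u)$ is within $2\varepsilon_n$ of $\max(0,\sup_{v\le u}\psi(v))$.

It follows that $\|L^n-\Gamma L^n\|_\infty\to0$, and so $\|L^n-\Gamma^rL^n\|_\infty\to0$. But $\Gamma^rL^n=\max(L^*,\Lambda^rL^n)$, and the second entry is at most $L^n-1$ by (6). Therefore $L^n\to L^*$ uniformly, and $w^n(1)\to\Phi(z,W)$.

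**The uniform law is invariant.** Place $n$ customers in $d$ queues on a cycle. Each queue has a Poisson clock of rate $(n/\ell)^2$. When clock $k$ rings, one customer, if there is one, moves from queue $k$ to queue $k+1$. Every state has as many incoming as outgoing transitions, so the uniform law on states is stationary.

Let $w^n_k$ be the queue length, $W^n_k$ minus the centred clock count, and $L^n_k$ the number of times the clock rings at an empty queue, all multiplied by $\ell/n$. These form a $0$-ring. Starting it in stationarity and applying (a) shows that $\Pi$ preserves the uniform law on $\Sigma$.

**Proof of (b).** If the free path $z+(W_k-W_{k-1})_k$ stays in $\Sigma$, then $L^*=0$. Let $O$ be a small closed ball in $\Sigma$ around its centre. From any $z$, a linear $W$, depending continuously on $z$, moves the free path straight to the centre. Continuity of $\Phi$, compactness of $\Sigma$ and the full support of Wiener measure give $\inf_z\Pi(z,O)>0$.

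For Brownian $W$, the free path is a nondegenerate Brownian motion in the hyperplane containing $\Sigma$. Its time-one density, when it is killed at the boundary of $\Sigma$, is bounded below on $O\times O$. So $\Pi^2(z,\cdot)\ge c\,\mathrm{Unif}(O)$ for some $c>0$ and all $z$. This is Doeblin's condition, and (b) follows. ∎

### C.2 The Update Times Form a Ring

Put $x=d\tau$, $\theta=G(x)$ and $\ell=x-dg$, so that $B=(d-1)K+\theta K$. If $\ell=0$, the claim follows from Appendix B and Lemma 2. Assume from now on that $\ell>0$.

**The driving noise.** For $i\ge1$, let $Q_i=\min\{u:G_i(u)\le\theta\}$. This is the order statistic of rank $(1-\theta)K$ in cohort $i$, so the $Q_i$ are i.i.d. Let $V$ be their variance.

Each $Q_i$ is a fixed bi-Lipschitz function of a $\mathrm{Beta}((1-\theta)K,\theta K+1)$ variable. That variable has variance between $cK^{-2}$ and $CK^{-1}$. It is log-concave, so its kurtosis is bounded by an absolute constant. Comparing moments of the difference of two independent copies transfers these bounds to $Q_i$:
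$$cK^{-2}\le V\le CK^{-1},\qquad\mathbb E\big[(Q_i-\mathbb EQ_i)^4\big]\le CV^2.\tag{7}$$
Set $m=\lfloor1/V\rfloor=O(K^2)$, and take any $j_0$ with $j_0/P^2\to\infty$.

**A uniform estimate.** Let $\mathcal E$ be the event that $\|G_i-G\|_\infty\le K^{-1/4}$ for all $i$ within distance $K$ of the interval $[j_0,j_0+(m+1)d]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each index fails with probability at most $2e^{-2\sqrt K}$. So $\Pr(\mathcal E)\to1$.

We claim that there are constants $\varepsilon=\varepsilon_K\to0$ such that on $\mathcal E$, for all $i$ within distance $2d$ of this interval,
$$|Q_i-x|\le\varepsilon,\qquad|S_{i,d}-x|\le\varepsilon,\qquad T_i\ge g-\varepsilon.\tag{8}$$
The first bound follows from the lower bound on the density.

For the other two, note that $T_i\le b$ always. Also $S_{i,d}\ge a\ge(d-1)\tau>0$, because $d$ cohorts contain more than $B$ jobs. So (5) has a bounded number of nonzero terms. If the bounds failed by a fixed amount along some sequence of sample paths and indices, a subsequence of the shifted paths would converge to a profile that violates Lemma 2. This proves (8).

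**The pushes.** Work on $\mathcal E$, and let $R_i=S_{i,d}-Q_{i-d}$. We claim that
$$T_{i-d}\ge b-x+\varepsilon\ \Longrightarrow\ R_i\le0,\tag{9}$$
$$T_{i-d+1}\ge x-a+\varepsilon\ \Longrightarrow\ R_i\ge0.\tag{10}$$

For (9), put $u=t_{i-d}+Q_{i-d}\ge t_{i-d-1}+b$. By time $u$, all cohorts before $i-d$ have finished, and at most $\theta K$ jobs of cohort $i-d$ remain. So $A_{i'}(u)\le B$ for $i-d<i'\le i$, and induction gives $t_i\le u$.

For (10), we have $S_{i,d-1}=S_{i,d}-T_{i-d+1}\le a$. So the last $d-1$ cohorts are running in full at time $t_i$. At most $\theta K$ jobs of cohort $i-d$ can then be running, which means that $S_{i,d}\ge Q_{i-d}$.

**The ring.** For $u\in[0,1]$ and $p=\lfloor mu\rfloor$, define
$$w_k(u)=T_{j_0+k+pd}-g,\qquad W_k(u)=\sum_{q=1}^p\big(Q_{j_0+k+(q-1)d}-\mathbb EQ_1\big),\qquad L_k(u)=\sum_{q=1}^pR_{j_0+k+qd}.$$
Here $1\le k\le d$ for $w$, and $0\le k\le d$ for $W$ and $L$. The identity $T_i-T_{i-d}=S_{i,d}-S_{i-1,d}$ gives
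$$w_k-w_k(0)=W_k-W_{k-1}+L_k-L_{k-1},\qquad1\le k\le d.$$
By (8), we have $w_k\ge-\varepsilon$ and $|T_i-T_{i-d}|\le2\varepsilon$. Also $W_0+L_0$ and $W_d+L_d$ differ by at most $2\varepsilon$, since their difference telescopes. There are two cases for large $K$.

- **Case $g=b-x>x-a$.** The hypothesis of (10) always holds, so $R_i\ge0$. By (9), $R_i>0$ forces $T_i<g+3\varepsilon$. Hence $(w_k,W_k,L_k)_{k=1}^d$ is a $3\varepsilon$-ring.
- **Case $g=x-a>b-x$.** The hypothesis of (9) always holds, so $R_i\le0$. By (10), $R_i<0$ forces $T_{i+1}<g+3\varepsilon$. Hence the reversed triple $(w_{d+1-k},-W_{d-k},-L_{d-k})_{k=1}^d$ is a $3\varepsilon$-ring.

In either case, the $d$ driving walks use disjoint sets of cohorts. By (7) they satisfy Lyapunov's condition, so they converge jointly to a standard Brownian motion.

The vector $w(0)$ depends only on cohorts before $j_0+d$. Apart from their first summands, which are negligible, the walks are independent of those cohorts. By (8), every limit of $w(0)$ lies in $\Sigma$. So Lemma 3(a) applies along any subsequence on which $w(0)$ converges in law.

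**Conclusion.** Fix $r$, and apply the above successively with $j_0=j-rdm,\ j-(r-1)dm,\ \dots,\ j-dm$. These choices are allowed because $j/P^2\to\infty$. It follows that every subsequential limit law of $(T_{j+k}-g)_{k=1}^d$, with the coordinates reversed in the second case, has the form $\pi\Pi^r$ for some law $\pi$ on $\Sigma$.

Since $r$ is arbitrary, Lemma 3(b) shows that this limit is uniform on $\Sigma$. The uniform law is unchanged by reversal, and $\ell=d(\tau-g)$. This proves Theorem 3(ii). ∎
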